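# On the parsimony of mixed ARMA models in the Wold $L^2$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well ARMA models of a given order approximate a stationary process in the $L^2$ norm of Wold coefficients, when the model must have the same innovations as the process. Over processes with $\sum_j(1+j)^{2s}|x_j|^2\le1$, for any $s>0$, the worst error has exact order $n^{-s/2}$ for MA($n$) models and $n^{-2s/3}$ for ARMA($n,n$) models. If the innovation variance is bounded below by a small constant, the orders are $n^{-2s/3}$ and $n^{-s}$. Without the requirement on the innovations, all four would be $n^{-s}$.

## I. Introduction

This paper asks whether a mixed ARMA model is more economical than a pure moving average in the $L^2$ norm of Ganesh, Bose and Rajagopalan [1]. That norm compares a true process with a model that has the same innovations, through the $\ell^2$ distance between their Wold coefficients. One aim of [1] is a rigorous setting for the rational approximation argument of Box and Jenkins [2]. The attraction of that argument is parsimony: a quotient of polynomials should need fewer parameters than a single polynomial.

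Suppose we know only that the Wold coefficients satisfy $\sum_j(1+j)^{2s}|x_j|^2\le1$. At first sight mixing gains nothing in the worst case. Truncation at lag $n$ has error at most $n^{-s}$, and rational functions of degree $n$ improve on this by at most a constant. But a truncated series can have zeros in the unit disc. It is then no longer a Wold representation, and the model has different innovations from the process.

We show that keeping the innovations changes the exponent, and changes it differently for pure and mixed models (Theorem 2 and Table I). To guarantee an error of order $N^{-s}$, a moving average needs about $\sqrt N$ times as many parameters as a mixed model. On these classes, then, the parsimony principle holds, and it holds because of invertibility. In function theoretic terms, we prove sharp Jackson theorems for zero-free polynomial and rational approximation in $H^2$.

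## II. Literature Review

The distance between MA($\infty$) coefficients is mentioned by Piccolo [3], and Galbraith and Zinde-Walsh [4] use it to assess autoregressions. In [1] it enters a bound on prediction error and is computed for AR(1) models of MA(1) processes. The estimates of Baxter [5] and Bühlmann [6] for long autoregressions assume a spectral density bounded away from zero. We make no such assumption, and the losses we find come from bands where the spectrum is very small.

Lower bounds for rational approximation in $H^2$, with no restriction on zeros, are given in [7], [8]. The second paper treats powers of $z$, and the elementary bound $n^{-s}$ below is of this known kind. Zero-free functions are known to be limits of zero-free polynomials, boundedly [9] and in $H^2$ [10]. Levin and Saff [11] study Jackson type estimates for reciprocals of polynomials. We know of no earlier sharp rate for zero-free approximation on a smoothness class.

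Closest to our construction is the work of Talwai et al. [12]. They obtain invertible ARMA models by replacing a singular inner function $S$ with $(1-m^{-1}\log S)^{-m}$. We also use many small rational factors, but ours are quotients of Butterworth sections, whose logarithms have no quadratic term. Our Lemma 1 is related in spirit to Horowitz's theorem [13] that the nonconstant coefficients of zero-free self-maps of the disc stay away from modulus one. We do not use that theorem. We do borrow the idea of the Marcinkiewicz integral, and a Calderón–Zygmund stopping time [14].

## III. Preliminaries

As in [1], processes are complex valued, have mean zero, and are purely linearly non-deterministic. We recall the theorems of Wold and Beurling [15], [16].

**Theorem 1.** *Such a process can be written $X_t=\sum_{j\ge0}x_j\epsilon_{t-j}$, where $(\epsilon_t)$ is its orthonormal innovation sequence, $x_0>0$, and $x(z)=\sum x_jz^j$ is outer in $H^2$. For $y\in H^2$, the process $Y_t=\sum y_j\epsilon_{t-j}$ has the same normalized innovations, up to a unimodular constant, if and only if $y$ is outer.*

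We identify processes with their transfer functions, so that $\|X_t-Y_t\|_2=\|x-y\|_2$. An *ARMA($p,q$) model* is a rational function with numerator of degree at most $q$ and denominator of degree at most $p$, neither vanishing in the closed unit disc. Allowing zeros on the circle would change no infimum, since $y(\rho z)\to y(z)$ in $H^2$ as $\rho\uparrow1$.

Fix $s>0$, and put
$$k=\max(2,\lceil s\rceil),\qquad \|x\|_{(s)}^2=\sum_j(1+|j|)^{2s}|x_j|^2 .$$
Positive constants $c,C$ depend only on $s$ unless we say otherwise. Other notation is local to each section.

## IV. The Approximation Error

For $\sigma\ge0$, let $\mathcal W_\sigma$ be the set of processes with $\|x\|_{(s)}\le1$ and $x_0\ge\sigma$. Define
$$e_\sigma(p,q)=\sup_{x\in\mathcal W_\sigma}\ \inf\{\|x-y\|_2:\ y\text{ an ARMA}(p,q)\text{ model}\}.$$

**Theorem 2.** *For every $s>0$ there is $\sigma_0>0$ such that the following hold for all $n\ge1$.*

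*(a) For $0\le p\le n$,*
$$e_0(p,n)\asymp(p^{2/3}+n^{1/2})^{-s}.$$

*(b) For $0<\sigma\le\sigma_0$, with constants depending on $s$ and $\sigma$,*
$$e_\sigma(n,n)\asymp n^{-s},\qquad e_\sigma(p,n)\asymp n^{-2s/3}\quad(0\le p\le\sqrt n).$$

*(c) The lower bounds remain true when the two orders are interchanged. If $s\le1$, so do the upper bounds.*

The lower bounds are Theorem 3. The upper bounds follow from Theorem 4, since $e_\sigma$ is nonincreasing in each order.

## V. Lower Bounds

The obstruction is that a zero-free filter can imitate a long delay only by being extremely small somewhere. We work in the upper half-plane, with $\|F\|_*^2=\frac1\pi\int_{\mathbb R}|F|^2\frac{dt}{1+t^2}$.

**Lemma 1.** *There are absolute constants $c_*,C_*>0$ with the following property. Let $a>0$, and let $G$ be rational with no zeros or poles in the closed upper half-plane or at $\infty$. If $\|G-e^{iat}\|_*\le c_*$, then*
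$$\big|\log|G(iY)|+aY\big|\le C_*Y^3\qquad(Y\ge1).$$

*Proof.* Put $\varepsilon=\|G-e^{iat}\|_*$. Let $O$ be outer with $|O|=\max(1,|G|)$ on $\mathbb R$ and $O(i)>0$. Then $\log O(i)\le\varepsilon$. Hence $0\le\log|O(iY)|\le\varepsilon Y$ by Harnack's inequality, and $\|1-1/O\|_*^2\le2-2/O(i)\le2\varepsilon$. It suffices to prove the estimate for $G_1=G/O$, which satisfies $\|G_1-e^{iat}\|_*\le\varepsilon+\sqrt{2\varepsilon}$.

Let $d\mu=-\log|G_1|\,du\ge0$ and $d\tau=d\mu/(\pi(1+u^2)^2)$. Rearranging the Herglotz formula gives $G_1e^{-ia\zeta}=e^{i\alpha+iH}$, where $\alpha$ is real,
$$H(\zeta)=m_0\zeta+(1+\zeta^2)\Big(m_1+\int\frac{1+u\zeta}{u-\zeta}\,d\tau(u)\Big),$$
$m_0=\int(1+u^2)\,d\tau-a$ and $m_1=\int u\,d\tau$. Put $b=|m_0|+|m_1|+\tau(\mathbb R)$. Then $|\operatorname{Im}H(iY)|\le bY^3$ for $Y\ge1$, so we need only bound $b$ for small $\varepsilon$. Suppose instead that $\varepsilon\to0$ and $b\to\infty$ along a sequence of pairs $(G,a)$.

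*Step 1: passing off the boundary.* Fix $r\ge1$. Let $\mu_r$ be the restriction of $\mu$ to $[-4r,4r]$, and $U$ its Poisson integral. The function
$$\psi(\zeta)=H(\zeta)-\frac1\pi\int\frac{d\mu_r(u)}{u-\zeta}$$
extends analytically to $|\zeta|\le3r$, where it is real on the axis and bounded by $C_rb$. Thus $\operatorname{Im}H\ge-C_rb\operatorname{Im}\zeta$ in the upper half of the disc $|\zeta|\le2r$.

In this half-disc $(e^{i\alpha+iH}-1)e^{iC_rb\zeta}$ is bounded by 2, and it tends to zero in $L^2$ of the diameter. Its modulus is at most the Poisson integral of its modulus on the diameter, plus twice the harmonic measure of the semicircle. So for each fixed $K>0$, $\operatorname{Im}H(t+iK/b)\to0$ in measure on $[-r,r]$. Equivalently,
$$U(t+iK/b)+K\psi'(t)/b\to0\quad\text{in measure on }[-r,r].\tag{1}$$

*Step 2: locating the mass.* By (1) with $K=1$, for a suitable $C_r$ the closed set
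$$E=\Big\{t\in[-r,r]:\int\frac{d\mu_r(u)}{(u-t)^2+b^{-2}}\le C_rb\Big\}$$
has measure $2r-o(1)$. Let $d(u)=\operatorname{dist}(u,E)$ and $Z_0=\{d\le1/b\}$. Let $Z_1$ be the part of the convex hull of $E$ outside $Z_0$.

The set $Z_0$ is covered by $O(rb)$ intervals of length $4/b$ centred in $E$, each of mass at most $C_r/b$. On a bounded gap $\Gamma$ of $E$, the defining inequality at the two endpoints gives $\int_{\Gamma\cap Z_1}d^{-2}\,d\mu_r\le C_rb$. Also $d\le|\Gamma|$ there, and the gaps have total length $o(1)$. Hence
$$\mu_r(Z_0)\le C_r,\qquad\int_{Z_1}\frac{d\mu_r}{d}=o(b).\tag{2}$$
In particular $\mu([-r/2,r/2])=o(b)$, and this holds for every $r$.

Pass to a subsequence along which $m_0/b$, $m_1/b$ and $\tau(\mathbb R)/b$ converge, say to $n_0,n_1,n_2$. The mass of $\tau/b$ escapes to infinity, so in the upper half-plane
$$H/b\to H_\infty=n_0\zeta+(1+\zeta^2)(n_1+n_2\zeta).$$
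Since $|n_0|+|n_1|+n_2=1$, this polynomial is not constant.

*Step 3: the contradiction.* Take $r=2$. As $\mu_r(\mathbb R)=o(b)$, Vitali's theorem gives $\psi'/b\to H_\infty'$ on $[-2,2]$. The hull of $E$ eventually contains $[-1,1]$. By Fubini's theorem and (2),
$$\int_{E\cap[-\frac12,\frac12]}U(t+iK/b)\,dt\le\mu_r(Z_0)+\frac{CK}b\Big(\int_{Z_1}\frac{d\mu_r}d+\mu_r(\mathbb R)\Big)\le C+o(1),$$
with $C$ independent of $K$. Now (1) and Fatou's lemma give $K\int_{-1/2}^{1/2}|H_\infty'|\le C$ for every $K$. This is impossible. ∎

**Theorem 3.** *Let $m=\min(p,q)$ and $n=\max(p,q)\ge1$. For some $\sigma_0>0$ and all $\sigma\le\sigma_0$,*
$$e_0(p,q)\ge c(m^{2/3}+n^{1/2})^{-s},\qquad e_\sigma(p,q)\ge c(m^{2/3}+n^{1/3})^{-2s},\qquad e_\sigma(p,q)\ge cn^{-s}.$$

*Proof.* We may use zero-free test functions $x$ that are not outer. Indeed $x(\rho z)$ is outer, has the same $x_0$ and no larger $\|\cdot\|_{(s)}$, and tends to $x$ in $H^2$.

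For $0<\delta\le1$, $B>0$, $B_0\in\{0,1\}$ and large $a$, put
$$w=\frac{1-z}{1+z},\qquad\zeta=\frac{i\delta}w,\qquad\chi_1=\frac{i\zeta}{(\zeta+i)^2}=\frac{\delta(1-z^2)}{(1+\delta-(1-\delta)z)^2},$$
$$\chi=B_0(1-z)+B\chi_1,\qquad x=\chi^{3k}e^{ia\zeta}.$$
The variable $\zeta$ ranges over the upper half-plane. For real $\zeta=t$ we have $\operatorname{Re}\chi_1=2t^2/(1+t^2)^2$. Hence $\operatorname{Re}\chi>0$ in the disc, and $x$ has no zeros there. We claim that every ARMA($p,q$) model $y$ satisfies
$$\|x-y\|_2\le c\,\delta^{1/2}B^{3k}\quad\Longrightarrow\quad a^{3/2}\le C(m+n\delta a^{-1/2}).\tag{3}$$

Let $G=y/(\chi+B\eta)^{3k}$ with $\eta>0$. The measure defining $\|\cdot\|_*$ has density at most $1/\delta$ with respect to normalized arc length in $z$. Therefore
$$\|G-e^{iat}\|_*\le\frac{\|x-y\|_2}{\delta^{1/2}(B\eta)^{3k}}+3k\Big\|\frac\eta{\eta+\operatorname{Re}\chi_1}\Big\|_* .$$
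Fix $\eta=\eta(s)$ so that the last term is below $c_*/2$. Lemma 1 then applies under the hypothesis of (3).

Let $\varphi(Y)$ be the value of $-\log|y|$ at $\zeta=iY$. On this ray $\chi+B\eta$ is positive, and by Harnack's inequality it changes by a factor of at most 2 when $Y$ doubles. So both differences
$$\varphi(2Y)-\varphi(Y),\qquad\varphi(4Y)-2\varphi(2Y)+\varphi(Y)$$
equal $aY+O(Y^3)$. For $Y=c\sqrt a\ge1$, both are at least $ca^{3/2}$.

On the other hand, a factor $1-\alpha z$ with $|\alpha|<1$ has
$$\log|1-\alpha z|=\text{const}+\log|w+\xi|-\log(1+w),\qquad\operatorname{Re}\xi>0,\quad w=\delta/Y.$$
Differentiate with respect to $\log Y$. The term $\log|w+\xi|=\frac12\log(w^2+2w\operatorname{Re}\xi+|\xi|^2)$ has first derivative in $[-1,0]$ and second derivative in $[0,\frac12]$. For $\log(1+w)$ the ranges are $[-w,0]$ and $[0,w]$. Thus the first derivative of $\varphi$ is at most $q+pw$, and the second is at most $p+qw$. Comparing with the two differences proves (3).

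*First bound.* Take $B_0=0$, $\delta=1$ and $B^{3k}=a^{-s}$. Then
$$x=a^{-s}\Big(\frac{1-z^2}4\Big)^{3k}\exp\Big(-a\frac{1+z}{1-z}\Big).$$
On $z=e^{i\theta}$ we have $|\partial_\theta^lx|\le Ca^{l-s}$ for $l\le k$. The inequality $\|x\|_{(s)}\le\|x\|_{(0)}^{1-s/k}\|x\|_{(k)}^{s/k}$ gives $\|x\|_{(s)}\le C$. If $a$ is a large constant times $m^{2/3}+n^{1/2}$, the conclusion of (3) fails. So every model has $\|x-y\|_2\ge ca^{-s}$, and we divide $x$ by $C$.

*Second bound.* Take $B_0=1$, $\delta=1/a$ and $B^{3k}=\delta^{2s-1/2}$. Then $x=\chi^{3k}\exp(-\frac{1+z}{1-z})$ and $x_0\ge1/e$. Put $\varrho=\min(|\theta|/\delta,\delta/|\theta|)$ for $|\theta|\le\pi$. Since $|\partial_\theta^l\chi_1|\le C|\theta|^{-l}\varrho$,
$$|\partial_\theta^lx|\le C|\theta|^{-2l}(|\theta|+B\varrho)^{3k}\qquad(l\le k).$$
Split $x$ with a smooth cutoff at scale $\theta_0=\sqrt{B\delta}\in[\delta,1]$. Both parts obey the same estimate.

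For $|\theta|\ge\theta_0$ we have $B\varrho\le|\theta|$, so the part supported there has $k$ bounded derivatives. For $|\theta|\le2\theta_0$ we have $|\theta|\le4B\varrho$, so the $l$th derivative of the other part has $L^2$ norm at most $CB^{3k}\delta^{1/2-2l}=C\delta^{2s-2l}$. Interpolation again gives $\|x\|_{(s)}\le C$. If $a$ is a large constant times $m^{2/3}+n^{1/3}$, then (3) gives $\|x-y\|_2\ge ca^{-2s}$. We divide $x$ by $C$ and require $\sigma_0\le1/(eC)$.

*Third bound.* Require also $\sigma_0\le\frac12$, and take $x=\frac12+\frac14(4n)^{-s}z^{2n+1}$. A model with denominator $Q$ lies in $\mathcal K=\{T/Q:\deg T\le n\}$. This space contains the constants and is invariant under the backward shift. So the squared norms of the projections of $z^j$ on $\mathcal K$ are nonincreasing in $j$. Their sum is $n+1$, whence $\operatorname{dist}(z^{2n+1},\mathcal K)^2\ge\frac12$. This last bound does not use invertibility. ∎

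## VI. Upper Bounds

**Theorem 4.** *Let $x\in\mathcal W_0$, $N\ge1$ and $M=\min(N,1+\log(1/x_0))$. Within distance $CN^{-s}$ of $x$ there are*

*(a) an ARMA($n,n$) model with $n\le CN\sqrt M$;*

*(b) an MA($n$) model with $n\le CN\sqrt{NM}$;*

*(c) if $s\le1$, an AR($n$) model with $n\le CN\sqrt{NM}$.*

We start from a polynomial $P$ with nearly the right modulus. We then split $\log|P/x|$ into pieces supported on arcs, and correct for each piece by a rational factor.

### A. Local error and local size

We may assume that $N$ is a large power of 2. Replace $x$ by $x(\rho z)$, with $\rho=e^{-1/N}$ if $s\le1$, and with $\rho<1$ close enough to 1 otherwise. This costs at most $N^{-s}$, and makes $x$ analytic and zero-free on the closed disc.

We regard functions of $z$ as $N$-periodic functions of $\zeta$, where $z=e^{2\pi i\zeta/N}$. Write $f(\zeta)=x(z)$, $\langle\zeta\rangle=1+|\zeta|$ and $F^*(\zeta)=\overline{F(\bar\zeta)}$. Split $f=g+h$, where $g$ consists of the terms of degree at most $N$.

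The kernel $\kappa(t)=(t-\sin t)/t^3$ is entire of exponential type 1. It is comparable to $\langle t\rangle^{-2}$ on $\mathbb R$, and is $O(\langle\zeta\rangle^{-2})$ in horizontal strips. On $\mathbb R$ define positive functions $D,A,\omega$ by
$$D^2=\kappa*\Big(N^{-2s}+|g^{(k)}|^2+\sum_{l<k}|h^{(l)}|^2\Big),\qquad A=D+\sum_{l<k}|g^{(l)}|,\qquad\omega=D/A.$$
By Parseval's identity, the mean of $D^2$ is at most $CN^{-2s}$. For $s\le1$, the bound on $h'$ uses our choice of $\rho$. Moreover $D^2$ is a trigonometric polynomial of degree at most $N$, with $D(u)\le CD(t)\langle u-t\rangle$ and $|D^2(\zeta)|\le CD(t)^2$ for $|\zeta-t|\le4$.

We also have
$$|g^{(k)}(\zeta)|,\ |h^{(l)}(\zeta)|\le CD(t)\langle\zeta-t\rangle\qquad(l\le k-2),\tag{4}$$
for $\operatorname{Im}\zeta\ge-4$ in the case of $g$ and $\operatorname{Im}\zeta\ge0$ in the case of $h$. For real $\zeta$, use Sobolev's inequality for $h$, and write the band-limited function $g^{(k)}$ as its convolution with a fixed Schwartz function. In the upper half-plane, divide by $\zeta-t+i$ and apply the maximum principle. In the lower half-plane, apply it to $e^{-2\pi i\zeta}g^{(k)}(\zeta)/(\zeta-t-i)$.

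Let $T_t$ be the Taylor polynomial of $g$ of degree $k-1$ at $t$. From (4),
$$|g(\zeta)-T_t(\zeta)|\le CD(t)\langle\zeta-t\rangle^{k+1},\qquad A(u)\le CA(t)\langle u-t\rangle^{k+1},\qquad\omega(u)\le C\omega(t)\langle u-t\rangle^{k+2}.\tag{5}$$

By the Fejér–Riesz theorem there is a polynomial $P$ in $z$ of degree at most $N$, zero-free on the closed disc and positive at $z=0$, such that
$$PP^*=gg^*+D^2 .$$
On $\mathbb R$ we have $|f|\le C|P|$ and $|P|\le A$. Put $\nu=\log|P/f|\ge-C$ and $d\mu=\nu^+du$. By Jensen's formula, the $\mu$-mass of a period is at most $CN(1+\log(1/x_0))$.

**Lemma 2.** *There are $c_1,C_1$ such that, if $\Lambda\ge1$ and $\omega(t)\Lambda^{k+2}\le c_1$, then*
$$\int_{\mathbb R}\frac{d\mu(u)}{\Lambda^2+(u-t)^2}\le C_1\Lambda^{-1/2}.$$

*Proof.* By equivalence of norms on polynomials of degree less than $k$, some $Y\in[\Lambda,2\Lambda]$ has $|T_t(t+iY)|\ge c(A(t)-D(t))$. For small $c_1$, (4) and (5) give $|f(t+iY)|\ge cA(t)$. By (5) and the Poisson formula, $\log|P(t+iY)|\le\log A(t)+C\log2\Lambda$. So the Poisson integral of $\nu^+\le\nu+C$ at $t+iY$ is at most $C\log2\Lambda\le C\sqrt\Lambda$. ∎

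### B. A partition of the line

For each integer $j$, choose $\tau_j\in[j+\frac14,j+\frac34]$ at distance at least $1/(4k)$ from the real parts of the zeros of $T_j$. Choose $v_j\in[1,2]$ equally far from the absolute values of their imaginary parts. The choices are made $N$-periodically, and arbitrarily if $T_j=0$. Define the *cell* $I_j=[\tau_{j-1},\tau_j)$ and the open rectangle $\Pi_j=(\tau_{j-1},\tau_j)\times(-v_j,v_j)$.

Call $I_j$ *regular* if $\omega(j)\le\omega_0$, where $\omega_0\le c_1$ is a sufficiently small constant. Factoring $T_j$ and $T_{j-1}$ and using (5), we see that a regular cell satisfies
$$|g|\asymp A(j)\quad\text{within distance }1/(8k)\text{ of }\partial\Pi_j.\tag{6}$$

A *block* of size $\ell\in\{1,2,4,\dots,N\}$ is a union $J=\bigcup_{r\ell\le j<(r+1)\ell}I_j$, with $r\in\mathbb Z$. Its length lies between $\ell/2$ and $3\ell/2$, and we denote its midpoint by $t_J$. Call $J$ *heavy* if $\mu(J)>4C_1\ell^2$. Lemma 2 with $\Lambda=1$ shows that $\omega>c_1$ on a heavy block, so such a block contains no regular cell.

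If a block of size $N$ is heavy, then $|P-f|\le CA\le CD$ everywhere, and we use $y=P$ for part (a). Otherwise, partition $\mathbb R$ into *pieces*: the maximal heavy blocks and the remaining cells. A piece that is not a regular cell is called *singular*. By maximality, every piece has $\mu(J)\le16C_1\ell^2$. Summing over the pieces in one period,
$$\sum\ell=N,\qquad\sum\ell^2\le CNM,\qquad\sum\ell^{3/2}\le CN\sqrt M,\tag{7}$$
the last by Cauchy–Schwarz. Put
$$F_J(\zeta)=\frac i\pi\int_J\frac{\nu(u)}{\zeta-u}\,du,$$
with boundary values on $J$ taken from above. The Herglotz formula gives $f=P\exp(-\sum_JF_J)$. Sums and products over all pieces are taken over symmetric ranges of periods.

### C. Rational factors for the pieces

We seek rational functions $R_J$ that imitate $e^{-F_J}$. Fix $m=4(k+2)$. The first lemma turns a bounded error into a rapidly decaying one.

**Lemma 3.** *Let $E$ be analytic on $|\zeta|\ge3$, with $E(\infty)=0$ and $|E|\le K\varepsilon$, where $0<\varepsilon\le1$. There is a rational $S$ of degree at most $C_K$, with $S(\infty)=1$ and all zeros and poles in $|\zeta+i|<\frac12$, such that*
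$$|\log S|\le C_K\varepsilon\ \text{ on }\mathbb R,\qquad|E+\log S|\le C_K\varepsilon|\zeta|^{-m}\ \text{ for }|\zeta|\ge3.$$

*Proof.* Let $\Theta$ be the Taylor polynomial of degree $m$ of $e^{-E/r}$ in the variable $v=1/(\zeta+i)$. For a large integer $r=r(K)$, Cauchy's estimates on $|v|=\frac14$ give $|\Theta-1|\le C_K\varepsilon/r\le\frac12$ for $|v|\le2$. Take $S=\Theta^r$, and apply the Schwarz lemma at infinity to $E+\log S$. ∎

**Lemma 4.** *For a singular piece $J$ of size $\ell$ there is a rational $R_J$ of degree at most $C\ell^{3/2}$, with $R_J(\infty)=1$, such that:*

1. *$|R_J|\le C$ on $J$ and $|R_J|\le1$ on $\mathbb R\setminus J$.*
2. *For real $t$ with $|t-t_J|\ge3\ell$, we have $R_Je^{F_J}=e^{E_J}$ with $|E_J(t)|\le C(\ell/|t-t_J|)^m$.*
3. *Its zeros and poles $b$ satisfy $\operatorname{Im}b\le-c$ and, for real $t$,*
$$\sum_b\frac{|\operatorname{Im}b|}{|t-b|^2}\le\frac{C\ell^2}{\ell+\operatorname{dist}(t,J)^2}.\tag{8}$$

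*Proof.* The function
$$\phi(\zeta)=\frac{\zeta^2+2i\zeta-2}{\zeta^2+4i\zeta-8}$$
has zeros $\pm1-i$ and poles $\pm2-2i$. It satisfies
$$|\phi(t)|^2=\frac{t^4+4}{t^4+64}\le1\ \text{ on }\mathbb R,\qquad\log\phi(\zeta)=-\frac{2i}\zeta+O(|\zeta|^{-3})\ \text{ for }|\zeta|\ge4.$$
Put $w=\sqrt\ell/4$. Choose $u_1,\dots,u_r$ where the distribution function of $\mu|_J$ reaches the successive positive multiples of $2\pi w$. Then $r\le C\ell^{3/2}$. Let $R^0=\prod_j\phi((\zeta-u_j)/w)$.

The measure $\nu\,du|_J-2\pi w\sum\delta_{u_j}$ has distribution function $O(\ell)$. Integration by parts gives
$$|F_J+\log R^0|\le C+Cr(w/\ell)^3\le C\qquad(|\zeta-t_J|\ge3\ell).$$
Apply Lemma 3 with $\varepsilon=1$ in the variable $\xi=(\zeta-t_J)/\ell$. The product $R^0S$ has property 2. Since $\operatorname{Re}F_J=0$ on $\mathbb R\setminus J$, it also satisfies $|R^0S|\le\exp(C\langle\xi\rangle^{-m})$ on $\mathbb R$.

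To obtain property 1, put $\eta=1/(8m)$ and $v=(\eta/(2\xi+2i\eta))^m$. For real $\xi$ with $|\xi|\ge\frac14$ we have $|\arg v|\le\frac12$ and $|v|\le\frac14$, so $|1-v|^2\le1-|v|$. Hence $R_J=R^0S(1-v)^{r'}$ has properties 1 and 2 for a large constant integer $r'$.

The $O(\ell^{3/2})$ zeros and poles of $R^0$ have depth comparable to $\sqrt\ell$ and lie within $C\sqrt\ell$ of $J$. The $O(1)$ others have depth comparable to $\ell$ and lie within $C\ell$ of $J$. This gives property 3. ∎

On a regular cell the difficulty is different. There $g$ may have zeros just above the axis, and they must be moved below it at a cost of only $O(D)$. Put
$$\gamma(t)=\log\big(2+1/\operatorname{dist}(t,\{\tau_j\}_{j\in\mathbb Z})\big).$$

**Lemma 5.** *For a regular cell $J=I_j$ there are a function $\tilde g$ with $|\tilde g-f|\le CD$ on $J$, and a rational $R_J$ of degree at most $C$ with $R_J(\infty)=1$, such that:*

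1. *$|R_J(t)|\le\exp(C\langle t-t_J\rangle^{-m})$ on $\mathbb R$.*
2. *Almost everywhere, $R_Je^{F_J}$ equals $e^{E_J}\tilde g/f$ on $J$ and $e^{E_J}$ on $\mathbb R\setminus J$, where*
$$|E_J(t)|\le C\omega(j)\gamma(t)\langle t-t_J\rangle^{-m}.$$
3. *$R_J=R^0S$. The zeros of $R^0$ lie in $\Pi_j\cap\{\operatorname{Im}\zeta<0\}$, and its poles are among the zeros of $P$ in $\Pi_j$, counted with multiplicity. The factor $S$ has property 3 of Lemma 4 with $\ell=1$.*

*Proof.* Write $\Pi=\Pi_j$ and $\varepsilon=\omega(j)$. By (5), (6) and Rouché's theorem, $g$ has $d\le k-1$ zeros in $\Pi$.

*Moving the zeros.* Let $\mathcal U$ be the compact convex set of polynomials $u$ in $\zeta$ of degree at most $k-2$ with $|u|\le C_2D(j)$ on $|\zeta-j|\le4$. If $\omega_0$ is small in terms of $C_2$, each $g+u$ has exactly $d$ zeros in $\Pi$. Replace those below the axis by their real parts. Let $\Gamma(u)$ be the Hermite interpolant of $h$ at the resulting $d$ nodes, with $\Gamma(u)=0$ if $d=0$.

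The map $\Gamma$ is continuous. By (4) and the Hermite–Genocchi formula, the divided differences of $h$ at these nodes are $O(D(j))$. So Newton's formula gives $\Gamma(\mathcal U)\subset\mathcal U$ for a suitable $C_2=C_2(s)$. Brouwer's theorem provides a fixed point $u$, and we put $\tilde g=g+u$.

A zero $a\in\Pi$ of $\tilde g$ with $\operatorname{Im}a\ge0$ would be a node, and then $f(a)=g(a)+h(a)=\tilde g(a)=0$. As $f$ has no such zero, all zeros of $\tilde g$ in $\Pi$ lie below the axis.

*Exchanging them for the zeros of $P$.* In the region (6), both $PP^*$ and $\tilde g\tilde g^*$ equal $gg^*(1+O(\varepsilon))$. So $P$ and $\tilde g$ have no zeros there, and $P$ also has $d$ zeros in $\Pi$. Let $R^0$ be the monic polynomial with the zeros of $\tilde g$ in $\Pi$, divided by the monic polynomial with those of $P$.

Then $|R^0|\asymp1$ outside $\Pi$. The function $R^0(R^0)^*PP^*/(\tilde g\tilde g^*)$ is analytic in $\Pi$ and bounded by $C$ on $\partial\Pi$. Hence $|R^0|\le C|\tilde g/P|\le C$ on $J$.

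*The error.* Define $V=f/\tilde g$ in the upper half of $\overline\Pi$ and $V=PP^*/(\tilde gf^*)$ in the lower half. Let $\Phi=R^0e^{F_J}V$ inside $\Pi$, and $\Phi=R^0e^{F_J}$ outside. The jump of $F_J$ across $J$ is $2\nu=\log(PP^*/ff^*)$, so $\Phi$ is continuous across the interior of $J$. By the choice of $R^0$, it is analytic and zero-free off $\partial\Pi$.

On $\partial\Pi$ we have $V=1+O(\varepsilon)$. Put
$$W(\zeta)=\frac1{2\pi i}\oint_{\partial\Pi}\frac{\log V(\xi)}{\xi-\zeta}\,d\xi,\qquad\text{so that}\quad|W(\zeta)|\le C\varepsilon\log\Big(2+\frac1{\operatorname{dist}(\zeta,\partial\Pi)}\Big).$$
By Plemelj's formula, $\Phi e^{-W}$ extends analytically across $\partial\Pi$, except perhaps at the corners and the ends of $J$. Near these points $\Phi$ is bounded and $e^{-W}$ is square integrable in area, since $\omega_0$ is small. The singularities are therefore removable. As $\Phi e^{-W}\to1$ at infinity, we get $\Phi=e^W$.

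Apply Lemma 3 to $W$ in the variable $\zeta-t_J$, and put $R_J=R^0S$ and $E_J=W+\log S$. Properties 2 and 3 follow. Property 1 holds for $|t-t_J|\le3$ because $R^0$ and $S$ are bounded, and elsewhere because $|R_J|=|e^{E_J}|$. ∎

### D. The mixed model

*Proof of Theorem 4(a).* Choose the $R_J$ periodically and put
$$y=P\prod_JR_J .$$
The periodic product of a factor $(\zeta-a)/(\zeta-b)$ is $\sin(\pi(\zeta-a)/N)/\sin(\pi(\zeta-b)/N)$, a Möbius function of $z$. All our zeros and poles lie below the axis. So $y$ is a model, and by (7) both its orders are at most $CN\sqrt M$. Property 1 of Lemmas 4 and 5 gives $|y|\le C|P|\le CA$.

We show that $|y-f|\le CD\gamma$ almost everywhere. Let $c_2$ be a small constant. If $\omega(t)\gamma(t)\ge c_2$, the claim follows from $|y|+|f|\le CA$.

Otherwise define $\Lambda$ by $\omega(t)\Lambda^{k+2}=c_3$. Here $c_3\le c_1$ is so small that, for $\Lambda\ge1$, (5) gives $\omega\le\omega_0$ within distance $\Lambda+2$ of $t$. Choosing $c_2$ after $c_3$ makes $\Lambda$ as large as we wish. Then $t$ lies in a regular cell, and every singular piece is at distance at least $\Lambda$ from $t$. By Lemma 2,
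$$\sum_{J\text{ heavy piece}}\frac{\ell^2}{|t-t_J|^2}\le C\int\frac{d\mu(u)}{\Lambda^2+(u-t)^2}\le C\Lambda^{-1/2}.$$
In particular $|t-t_J|\ge3\ell$ for these pieces, and the sum of their $|E_J(t)|$ is at most $C\Lambda^{-m/4}\le C\omega(t)$.

Every other piece is a cell $I_j$. Regular or not, it has $|E_J(t)|\le C\omega(j)\gamma(t)\langle t-t_J\rangle^{-m}$, since $\omega(j)>\omega_0$ in the singular case. By (5), these terms sum to at most $C\omega(t)\gamma(t)$. Hence
$$y(t)=\tilde g(t)\exp\sum_JE_J(t)=f(t)+O(D(t)\gamma(t)).$$

On each cell $D$ is comparable to a constant and $\int\gamma^2\le C$. So $\|y-x\|_2^2$ is at most $C$ times the mean of $D^2$, which is $O(N^{-2s})$. ∎

### E. The pure models

To remove a denominator, we find a multiple of it that is close to 1.

**Lemma 6.** *Let $Q$ be a polynomial of degree $d$ with no zeros in $|z|\le\rho$, where $\rho>1$. Put $\beta=z^d\overline{Q(1/\bar z)}/Q(z)$, and suppose that $\eta=\rho^{-n}\max_{|z|=\rho}|\beta|\le\frac12$. Then $Q$ divides a polynomial $U$ of degree at most $n$ with $|U-1|\le2\eta\sqrt n$ on the closed disc.*

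*Proof.* Let $\mathcal K=H^2\ominus\beta H^2=\{T/Q:\deg T<d\}$. For $F\in\mathcal K$, the function $F/\beta$ is analytic on $|z|\ge1$, including infinity. Its quadratic mean on $|z|=\rho$ is therefore at most $\|F\|_2$. So the Taylor coefficients of $F$ satisfy $\sum_{j\ge n}|F_j|^2\le\eta^2\|F\|_2^2$, and thus
$$|F_n|\le2\eta\Big(\sum_{j<n}|F_j|^2\Big)^{1/2}.$$
By the Riesz representation theorem, there is a polynomial $v$ of degree less than $n$ with $\|v\|_2\le2\eta$ and $z^n-v\perp\mathcal K$. Then $z^n-v\in\beta H^2$, and $U=1-z^n\overline{v(1/\bar z)}$ has the required properties. ∎

*Proof of Theorem 4(b).* Take $y$ from part (a). The poles of the factors $R^0$ of regular cells cancel against $P$. For the other poles, the sum of (8) over pieces of a given size $\ell$ is $O(\ell)$. The sizes are powers of 2, and by (7) they are at most $C\sqrt{NM}$. So the poles of $y$ satisfy
$$\operatorname{Im}b\le-c_4,\qquad\sum_b\frac{|\operatorname{Im}b|}{|t-b|^2}\le C\sqrt{NM}\quad(t\in\mathbb R).\tag{9}$$

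Let $Q$ be the denominator of $y$. The circle $|z|=\rho=e^{\pi c_4/N}$ is the line $\zeta=t-ic_4/2$. There $|\zeta-b|\ge|t-b|/2$, so
$$|\beta|^2=\prod_b\Big(1+\frac{2c_4|\operatorname{Im}b|}{|\zeta-b|^2}\Big)\le e^{C\sqrt{NM}}.$$
Thus $\eta\le e^{-\sqrt N}$ in Lemma 6 for some $n\le CN\sqrt{NM}$. For large $N$ this gives $|U-1|\le N^{-s}\le\frac12$. The polynomial $Uy$ is the required MA model. ∎

*Proof of Theorem 4(c).* As $s\le1$, the model $y_1(\zeta)=y(\zeta+i)$ is still within $CN^{-s}$ of $x$. We check that its zeros satisfy (9). They all have depth at least 1. Those coming from the $R_J$ obey (8), except for a bounded number beneath each regular cell, which contribute $O(1)$ in all.

For those coming from $P$, note that $cN^{-s}\le|P|\le C\sqrt N$ in the upper half-plane. The gradient estimate for the harmonic function $\log|P|$ gives $|P'/P|\le C\log N$ at height 1. Summing over the zeros $a$ of $P$,
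$$\sum_a\frac{1+|\operatorname{Im}a|}{|t+i-a|^2}=\frac{\pi\deg P}N-\operatorname{Im}\frac{P'}P(t+i)\le C\log N.$$
Apply Lemma 6 as before, now to the numerator of $y_1$. Then $y_1/U$ is the required AR model. ∎

**Remark.** Theorem 2 also holds for real processes and real models. The test functions of Theorem 3 are real. For real $x$, choose the cells, and the factors of the regular cells, symmetrically under $\zeta\mapsto-\bar\zeta$. On a cell that is its own mirror image modulo $N$, apply Brouwer's theorem to the symmetric members of $\mathcal U$. For a singular piece, apply Lemma 4 to $\nu/2$ and use the resulting factor together with its mirror image. The estimates are unchanged, and Lemma 6 gives a real $U$ for real $Q$.

## VII. Model Identification

Table I collects the rates. Its first row follows from truncation and the third bound of Theorem 3. It describes a least squares fit of impulse responses that ignores invertibility, and the other rows show what invertibility costs.

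**Table I. Order of the worst-case $L^2$ error**

| Models | $x_0\ge\sigma$, with $0<\sigma\le\sigma_0$ | No lower bound on $x_0$ |
|---|---|---|
| MA($n$) or ARMA($n,n$), zeros unrestricted | $n^{-s}$ | $n^{-s}$ |
| ARMA($n,n$) | $n^{-s}$ | $n^{-2s/3}$ |
| MA($n$) | $n^{-2s/3}$ | $n^{-s/2}$ |
| AR($n$), for $s\le1$ | $n^{-2s/3}$ | $n^{-s/2}$ |

Theorem 2 also says how much mixing is needed. On $\mathcal W_0$, adding $p$ autoregressive terms to an MA($n$) model gains only a constant factor until $p$ exceeds the order of $n^{3/4}$.

Some restriction on $s$ in the last row is necessary, as the unit root case of the MA(1) example in [1] shows.

**Example 1.** Let $X_t=\epsilon_t-\epsilon_{t-1}$, and let $y$ be an AR($n$) model. Put $r=1-1/n$ and $r'=1-1/(4n)$. For $|\alpha|<1$, the derivative of $\log|1-\alpha z|$ along $[0,1]$ is at most 1. Hence $|y(r)|\le e^{3/4}|y(r')|$. At both points $|x-y|\le\Delta$, where $\Delta=2\sqrt n\,\|x-y\|_2$. Therefore
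$$\frac1n-\Delta\le e^{3/4}\Big(\frac1{4n}+\Delta\Big),$$
which gives $\|x-y\|_2\ge0.07\,n^{-3/2}$. The two rates in the last row thus fail for $s>9/4$ (with $\sigma$ small) and $s>3$ respectively.

## VIII. Conclusion

We have found the exact worst-case order of the Wold $L^2$ error of invertible MA($n$) and ARMA($n,n$) models, for every $s>0$. Requiring a model to share the innovations of the process can change the rate of approximation, and it gives mixed models a polynomial advantage over pure ones.

These are worst-case statements, and the extremal process depends on the order. We have not determined the rate for pure autoregressions when $s>1$, nor $e_\sigma(p,n)$ for $\sigma>0$ and $p$ between the orders $\sqrt n$ and $n$.
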